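# Sharp trade-off bounds for minimal sets with integer vertices in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Huerga, Miglierina, Molho and Novo proved that every minimal member of a finite family of compact sets is properly minimal. We remove the finiteness assumption for sets with nonnegative integer vertices and determine how large the trade-offs can be. Consider the Pareto order in $\mathbb R^p$, $p\ge2$, and a minimal set contained in $[0,L]^p$, with $L$ a positive integer. Its competitors may be infinitely many and arbitrarily large. If all the sets are lattice polytopes in $\mathbb R^p_+$, the best Geoffrion constant valid for every such family is exactly $u_p/L-1$, where $u_1=L$ and $u_{k+1}=u_k(u_k+1)$. If they are finite unions of such polytopes, the best constant has, for fixed $p$, the exact order $L^{(p+1)2^{p^2-p-1}-1}$. With three criteria, the orders are $L^3$ and $L^{127}$. The upper bounds extend to polyhedral cones under the corresponding integrality assumption. For the Pareto order we also find the largest admissible parameter in the nonlinear scalarization of strictly minimal sets, exactly for polytopes and up to factors depending on $p$ for unions.

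**Keywords** Set optimization · Geoffrion proper minimality · Henig proper minimality · Lattice polytopes · Sylvester sequence · Nonlinear scalarization

## 1 Introduction

Proper minimality discards the minimal points at which a negligible loss can be exchanged for a comparatively large gain. Geoffrion [8] expressed this by a bound $M$ on trade-off ratios, and Henig [9] by minimality with respect to a larger cone. In some problems nothing is discarded, as happens for finite outcome sets and, by Isermann's theorem [13], for linear problems. The question then becomes quantitative, because $M$ governs the parameters of the scalarizations that detect all the minimal points (see [5, 14]).

In set optimization the objects to be compared are sets [15]. Henig-type notions were studied in this framework by Huerga, Jiménez and Novo [11]. Huerga, Miglierina, Molho and Novo [12] introduced Geoffrion-type notions, proved their equivalence with two Henig-type notions for polyhedral cones, and gave a scalarization depending on a parameter $\rho>0$. They also showed that minimality implies proper minimality in a finite family of compact sets [12, Proposition 5]. Their proof is by contradiction and gives no value of $M$ or $\rho$.

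Here we ask how far that proposition can be taken when finiteness is replaced by integrality. Suppose that a decision leaves open a finite list of options with nonnegative integer costs. Its outcome set is finite if one option has to be selected, and it is a lattice polytope if the options can be mixed. It is a finite union of lattice polytopes if mixing is allowed only within certain groups.

We prove that in any family of such sets, finite or not, every minimal member is properly minimal. Moreover, $M$ can be chosen in terms of $p$ and the size $L$ of that member alone. Table 1 gives the best possible bounds. Its first row is elementary and is included for comparison.

**Table 1** Best Geoffrion constant for a minimal set in $[0,L]^p$, for the Pareto order. The constants implicit in $\Theta$ depend only on $p$.

| Members of the family (subsets of $\mathbb R^p_+$) | Best constant | Exponent of $L$ for $p=2,3,4$ |
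|---|---|---|
| Finite sets of lattice points | $L$ | $1,\ 1,\ 1$ |
| Lattice polytopes | $u_p/L-1$ | $1,\ 3,\ 7$ |
| Finite unions of lattice polytopes | $\Theta\big(L^{(p+1)2^{p^2-p-1}-1}\big)$ | $5,\ 127,\ 10239$ |

The closest earlier results belong to the geometry of numbers. Deza, Onn, Pokutta and Pournin [7] estimate the distance between two disjoint lattice polytopes, but both must lie in a given cube. In our setting only one of the two sets is bounded in advance. Finiteness phenomena for unbounded families of subsets of $\mathbb N^p$ are known from well-quasi-ordering theorems [6, 16].

For the convex case we use a Diophantine approximation argument that originates with Hensley [10]. It was sharpened by Averkov [2], by Averkov, Krümpelmann and Nill [3], and by Ambro [1], in whose work the sequence $(u_k)$ appears. Lemma 2 below recasts that argument, and we claim no novelty for its arithmetic content.

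The nonconvex case is the main contribution. There the points that witness minimality need not include any lattice point, and they may fill a very small hole enclosed by several polytopes. We know of no earlier bound for this situation that is independent of the competitors.

Section 2 fixes the notation and reduces trade-off estimates to small sets of vertices. Section 3 treats polytopes and Sect. 4 treats their unions. The consequences for scalarization are drawn in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

Throughout, $p\ge2$ and $L\ge1$ are integers, and $\mathbb N=\{0,1,2,\dots\}$. We write $e_1,\dots,e_p$ for the unit vectors and $\mathbf 1$ for their sum. The set of nonnegative linear combinations of a finite set $Z$ is $\operatorname{pos}Z$.

The ordering cone is
$$K=\{y\in\mathbb R^p: Py\in\mathbb R^m_+\},$$
where $P$ is an $m\times p$ matrix of rank $p$ with rows $P_1,\dots,P_m$. We assume $K\neq\{0\}$. By the *Pareto case* we mean that $P$ is the identity matrix. Put
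$$h(y)=\max_{1\le i\le m}P_iy.$$
The function $h$ is sublinear, and $h(y)\le0$ if and only if $y\in-K$. In passing from $a$ to $b$, the largest loss is $h(b-a)$ and the largest gain is $h(a-b)$.

Let $\mathcal A$ be a family of nonempty subsets of $\mathbb R^p$. A member $\hat A$ is *minimal* if, for $B\in\mathcal A$, the inclusion $\hat A\subseteq B+K$ implies $B\subseteq\hat A+K$. It is *strictly minimal* if that inclusion implies $B=\hat A$.

**Definition 1** Let $A\not\subseteq B+K$. A number $M>0$ is a *trade-off bound* for $(A,B)$ if some $a\in A\setminus(B+K)$ satisfies
$$h(a-b)\le M\,h(b-a)\quad\text{for all } b\in B. \tag{1}$$
A minimal (respectively, strictly minimal) member $\hat A$ of $\mathcal A$ is *G-P minimal* (respectively, *G-PS minimal*) *with constant $M$* if $M$ is a trade-off bound for $(\hat A,B)$ whenever $B\in\mathcal A$ and $\hat A\not\subseteq B+K$.

Since $a\notin B+K$ gives $h(b-a)>0$ for all $b\in B$, these are Definitions 4 and 3 of [12], written in terms of $h$. By [12, Theorems 6 and 3], the existence of such a constant is equivalent to the Henig-type properties called there H2-P and H-PS minimality, respectively.

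**Definition 2** A point $y$ is *integral* if $Py\in\mathbb N^m$. An *integral polytope* is the convex hull of a nonempty finite set of integral points. An *integral set* is a nonempty finite union of integral polytopes. The *height* of an integral set $A$ is $\max_{a\in A}h(a)$.

In the Pareto case, the integral polytopes are the lattice polytopes in $\mathbb R^p_+$, and height at most $L$ means inclusion in $[0,L]^p$. Both integrality and nonnegativity are needed in what follows.

**Example 1** Consider the Pareto case with $p=2$ and $\hat A=\{(1,1)\}$. Take as competitors either the singletons $\{(0,1+1/n)\}$ or the singletons $\{(-n,2)\}$, for $n\ge1$. In both families $\hat A$ is strictly minimal, but the ratios of gain to loss are unbounded.

The next lemma shows that a trade-off estimate involves only $p-1$ vertices at a time.

**Lemma 1** Let $S,Z\subset\mathbb R^p$ be nonempty finite sets.

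(i) Every point of $\operatorname{conv}S+K$ belongs to $\operatorname{conv}S'+K$ for some affinely independent $S'\subseteq S$ with $|S'|\le p$.

(ii) Suppose that $\operatorname{pos}Z\cap(-K)=\{0\}$ and that $P_iz\ge-L$ for all $i$ and all $z\in Z$. Let $\eta>0$ be such that $h\ge\eta$ on $\operatorname{conv}Z'$ for every nonempty linearly independent $Z'\subseteq Z$ with $|Z'|\le p-1$. Then
$$h(-z)\le (L/\eta)\,h(z)\quad\text{for all }z\in\operatorname{pos}Z.$$

*Proof* Fix $k\in K\setminus\{0\}$.

(i) Given $b\in\operatorname{conv}S$, take the largest $t\ge0$ with $b-tk\in\operatorname{conv}S$. By Carathéodory's theorem, $b-tk$ is a convex combination, with positive coefficients, of affinely independent points of $S$. It is not an interior point of $\operatorname{conv}S$, so there are at most $p$ of them.

(ii) Let $z\in\operatorname{pos}Z$. The cone $\operatorname{pos}Z$ is closed and does not contain $-k$. Hence there is a largest $t\ge0$ with $z'=z-tk\in\operatorname{pos}Z$. If $z'=0$, then $z\in K$ and $h(-z)\le0\le h(z)$.

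Otherwise $z'$ is a positive combination of a linearly independent set $Z'\subseteq Z$. We have $|Z'|\le p-1$ because $z'$ is not interior to $\operatorname{pos}Z$. Write $z'=\Lambda\delta$ with $\Lambda>0$ and $\delta\in\operatorname{conv}Z'$. Then
$$h(-z)\le h(-z')\le\Lambda L\qquad\text{and}\qquad h(z)\ge h(z')\ge\Lambda\eta,$$
which proves the assertion. □

## 3 Proper minimality in families of integral polytopes

Define
$$u_1=L,\qquad u_{k+1}=u_k(u_k+1),\qquad M_d=\frac{u_{d+1}}L-1\quad(d\ge1).$$
For $L=1$, the numbers $u_k+1=2,3,7,43,\dots$ form the Sylvester sequence. In general $M_d$ is a polynomial in $L$ of degree $2^d-1$, and it increases with $d$. With $s_k=1/(u_k+1)$, telescoping gives
$$\sum_{k=1}^d s_k=\frac1L-\frac1{u_{d+1}},\qquad \prod_{k=1}^d s_k=\frac L{u_{d+1}}=1-L\sum_{k=1}^d s_k. \tag{2}$$

We include a proof of the following lemma for completeness. Its first half follows the method of [2, 10] and [1, Sect. 4]. Its second half is a form of Soundararajan's proof [17] of the theorem of Curtiss [4] on unit fractions.

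**Lemma 2** Let $z_1,\dots,z_d\in\mathbb R^p$ be such that all the numbers $P_iz_k$ are integers not smaller than $-L$. If $\operatorname{conv}\{z_1,\dots,z_d\}$ does not meet $-K$, then $h\ge L/M_d$ on this convex hull.

*Proof* Let $z=\sum_k\lambda_kz_k$ be a convex combination, and put $\varepsilon=h(z)>0$. Since $M_d$ increases with $d$, we may assume $\lambda_1\ge\dots\ge\lambda_d>0$. Put $c_k=\lambda_k/(L+\varepsilon)$. Then $\sum_kc_k<1/L$ and
$$\sum_{k=1}^dc_k(P_iz_k+L)\le1\quad\text{for all } i. \tag{3}$$
We first claim that
$$\prod_{k=1}^jc_k\le1-L\sum_{k=1}^jc_k\qquad(1\le j\le d). \tag{4}$$

Suppose that (4) fails for some $j$. Consider the linear map of $\mathbb R^j$ that sends $x$ to the vector with coordinates $x_k/c_k-L\sum_lx_l$. Its determinant is
$$\Big(1-L\sum_{k\le j}c_k\Big)\Big/\prod_{k\le j}c_k\in(0,1).$$
By Minkowski's convex body theorem, there is $n\in\mathbb Z^j\setminus\{0\}$ such that, with $w=\sum_ln_l$,
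$$|n_k/c_k-Lw|<1\qquad(1\le k\le j).$$
Changing the sign of $n$ if necessary, assume $w\ge0$. Then $n_k>-c_k>-1$, so $n\in\mathbb N^j$ and $w\ge1$.

Let $t=\max_kn_k/c_k$, so that $t<Lw+1$, and let $y=\sum_{k\le j}n_kz_k$. All the summands in (3) are nonnegative. Therefore
$$P_iy+Lw=\sum_{k\le j}n_k(P_iz_k+L)\le t<Lw+1.$$
Since $P_iy$ is an integer, $P_iy\le0$ for every $i$. Thus $y/w$ belongs both to $-K$ and to the convex hull, a contradiction. This proves (4).

Next we show that $\sum_{k\le j}c_k\le\sum_{k\le j}s_k$ for all $j\le d$. Suppose that $j$ is the first index for which this fails. Then $T_l=\sum_{k=l}^j(c_k-s_k)$ is positive for $1\le l\le j$. By (2) and (4), $\prod_{k\le j}c_k<\prod_{k\le j}s_k$. On the other hand, with the convention $1/c_0=0$,
$$\sum_{k=1}^j\log\frac{c_k}{s_k}\ \ge\ \sum_{k=1}^j\frac{c_k-s_k}{c_k}=\sum_{l=1}^j\Big(\frac1{c_l}-\frac1{c_{l-1}}\Big)T_l>0,$$
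which is a contradiction.

Taking $j=d$, we obtain $1/(L+\varepsilon)\le1/L-1/u_{d+1}$. This is equivalent to $\varepsilon\ge L/M_d$. □

**Proposition 1** Let $a$ be an integral point with $h(a)\le L$, and let $B$ be an integral set with $B\cap(a-K)\subseteq\{a\}$. Then (1) holds with $M=M_{p-1}$.

*Proof* It is enough to consider $B=\operatorname{conv}S$, with $S$ a finite set of integral points. Put $Z=S-a$. The hypothesis gives $\operatorname{pos}Z\cap(-K)=\{0\}$, and the numbers $P_iz$, $z\in Z$, are integers not smaller than $-L$.

If $Z'\subseteq Z$ is linearly independent, then $0\notin\operatorname{conv}Z'$, so $\operatorname{conv}Z'$ does not meet $-K$. By Lemma 2, we may apply Lemma 1(ii) with $\eta=L/M_{p-1}$. □

The next example uses a simplex of the kind that is extremal in [3, 10].

**Example 2** In the Pareto case, let $a=L\mathbf 1$ and
$$\hat A=\{a\},\qquad B=\operatorname{conv}\{(u_k+1)e_k:1\le k\le p-1\}.$$
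Every $y\in B+K$ satisfies $\sum_{k<p}s_ky_k\ge1$. By (2), $a$ does not, so $\hat A$ is strictly minimal in $\{\hat A,B\}$. Again by (2), $B$ contains the point
$$b=\Big(L+\frac L{M_{p-1}}\Big)(1,\dots,1,0).$$
For this point, $h(a-b)=L$ and $h(b-a)=L/M_{p-1}$.

**Theorem 1** Let $\mathcal A$ be any family of integral polytopes, and let $\hat A\in\mathcal A$ have height at most $L$. If $\hat A$ is minimal (strictly minimal), then it is G-P minimal (G-PS minimal) with constant $u_p/L-1$. In the Pareto case, this constant cannot be decreased for any $p\ge2$ or $L\ge1$.

*Proof* Let $B\in\mathcal A$ with $\hat A\not\subseteq B+K$. Since $B+K$ is convex, some vertex $a$ of $\hat A$ lies outside it. Proposition 1 applies to $a$ and $B$, and $M_{p-1}=u_p/L-1$. Sharpness follows from Example 2. □

**Remark 1**

(a) For $L=1$ and $p=2,\dots,6$, the optimal constants are $1,\ 5,\ 41,\ 1805,\ 3263441$.

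(b) If all the members are finite sets of integral points, then $L$ is a valid constant, since gains are at most $L$ and positive losses are at least $1$. In the Pareto case it is attained by $\{Le_1\}$ against $\{e_2\}$.

(c) Proposition 1 also applies to vector optimization. An integral minimal point $a$ of an integral outcome set, with $h(a)\le L$, is Geoffrion proper with constant $u_p/L-1$, however large the rest of the outcome set is.

## 4 Proper minimality in families of integral sets

When $B$ is not convex, $B+K$ may contain every integral point of $\hat A$ without containing $\hat A$. We must then find a point of $\hat A$ that is not too close to $B+K$.

For a nonempty finite set $S$, put
$$f_S(a)=\min_{b\in\operatorname{conv}S}h(b-a).$$
The function $f_S$ is convex and continuous on $\mathbb R^p$, and $f_S(a)\le0$ if and only if $a\in\operatorname{conv}S+K$. We also put
$$\omega_N=(p+1)2^N,\qquad N_p=p^2-p-1,\qquad \kappa_p=\omega_{N_p}-1.$$

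The first step is a gap estimate for several polytopes at once. As in the classical bounds for sums of unit fractions, each large number is controlled by the smaller ones.

**Lemma 3** For each $N\in\mathbb N$ there is $\gamma_N\in(0,1]$, depending only on $p$ and $N$, with the following property. Let $A$ be an integral polytope of height at most $L$ with at most $p$ vertices. Let $S_1,\dots,S_r$ be nonempty finite sets of integral points with $\sum_i(|S_i|-1)=N$. If
$$\varepsilon:=\min_{a\in A}\max_{1\le i\le r}f_{S_i}(a)$$
is positive, then $\varepsilon\ge\gamma_NL^{2-\omega_N}$.

*Proof* We use induction on $N$. The letter $C$ stands for positive numbers depending only on $p$ and $N$. Since $\omega_N>2$, we may assume $\varepsilon<1$.

Choose $a\in A$ and $b_i\in\operatorname{conv}S_i$ with $h(b_i-a)\le\varepsilon$ for all $i$, and write each $b_i$ as a convex combination of $S_i$. We have $h(b_i)\le2L$, and all the points involved lie in $K$. Hence a point $x\in S_i$ with weight $\lambda>0$ satisfies
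$$h(x)\le2L/\lambda. \tag{5}$$

In each $S_i$ mark a point $x_i$ of largest weight. By (5), $h(x_i)\le2(N+1)L$. List the unmarked points as $y_1,\dots,y_N$, with weights $\lambda_1\ge\dots\ge\lambda_N$. Points from different sets $S_i$ are counted separately. If $N=0$, the list is empty and we pass directly to the linear program below.

Fix $k\in\{1,\dots,N\}$ and delete $y_k,\dots,y_N$ from their sets. Let $\varepsilon_k$ be the value of the resulting problem. Then $\varepsilon_k\ge\varepsilon>0$, so the induction hypothesis applies to it. Transferring the weight of each deleted point to the marked point of the same set also gives an upper estimate. Together,
$$\gamma_{k-1}L^{2-\omega_{k-1}}\le\varepsilon_k\le\varepsilon+2N(N+1)L\lambda_k.$$
If $\varepsilon\ge\frac12\gamma_{k-1}L^{2-\omega_{k-1}}$ for some $k$, the required bound follows. Otherwise $\lambda_k\ge C^{-1}L^{1-\omega_{k-1}}$ for every $k$, and (5) yields
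$$h(y_k)\le CL^{\omega_{k-1}}\qquad(1\le k\le N). \tag{6}$$

Let $a_0,\dots,a_q$ be the vertices of $A$, where $q\le p-1$, and let $I_i$ be the set of indices $k$ for which $y_k$ was taken from $S_i$. Then $\varepsilon$ is the least value of $t$ subject to
$$P_j\Big(x_i+\sum_{k\in I_i}\xi_k(y_k-x_i)-a_0-\sum_{l=1}^q\mu_l(a_l-a_0)\Big)\le t\quad\text{for all } i,j,$$
$$\xi\ge0,\qquad\mu\ge0,\qquad\sum_{k\in I_i}\xi_k\le1\ \text{ for all }i,\qquad\sum_l\mu_l\le1.$$
This linear program has integer data, and its minimum is attained at a vertex. By Cramer's rule, $\varepsilon$ is an integer divided by a nonzero minor $D$ of order $1+N+q$ of the constraint matrix.

In absolute value, the entries are at most $1$ in the column of $t$ and at most $L$ in the column of each $\mu_l$. By (6), they are at most $CL^{\omega_{k-1}}$ in the column of $\xi_k$. Since
$$p-1+\sum_{k=1}^N\omega_{k-1}=p-1+(p+1)(2^N-1)=\omega_N-2,$$
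we obtain $|D|\le CL^{\omega_N-2}$. Finally, $\varepsilon\ge1/|D|$ because $\varepsilon>0$. □

The second step shows that only $p$ simplices matter, regardless of how many polytopes make up $B$.

**Theorem 2** There is $C_p>0$, depending only on $p$, with the following property. Let $\mathcal A$ be any family of integral sets, and let $\hat A\in\mathcal A$ have height at most $L$. If $\hat A$ is minimal (strictly minimal), then it is G-P minimal (G-PS minimal) with constant $C_pL^{\kappa_p}$.

*Proof* Let $B\in\mathcal A$ with $\hat A\not\subseteq B+K$. A point below a point outside $B+K$ is also outside $B+K$. Hence Lemma 1(i) gives an integral simplex $A\subseteq\hat A$, with at most $p$ vertices, such that $U=A\setminus(B+K)$ is nonempty.

Write $B=\bigcup_l\operatorname{conv}V_l$, with finitely many finite sets $V_l$ of integral points. Let $\mathcal S$ be the collection of the nonempty subsets of the sets $V_l$ with at most $p$ elements. Let $\mathcal S^-\subseteq\mathcal S$ consist of those with at most $p-1$ elements. By Lemma 1(i),
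$$U=\{a\in A:f_S(a)>0\text{ for all }S\in\mathcal S\}.$$

Put $f=\min_{S\in\mathcal S^-}f_S$. Let $a^*$ maximize $f$ on $\operatorname{cl}U$, and put $\eta=f(a^*)>0$. Note that $f_S(a^*)\ge0$ for all $S\in\mathcal S$. Let $F$ be the face of $A$ whose relative interior contains $a^*$, and define
$$\mathcal T=\{S\in\mathcal S^-:f_S(a^*)=\eta\}\cup\{S\in\mathcal S:f_S(a^*)=0\}.$$

We claim that no $a^\circ\in F$ satisfies $f_S(a^\circ)\le0$ for all $S\in\mathcal T$. Suppose that such a point exists. For $t>0$, set $\Psi(a)=a+t(a-a^\circ)$. Since $a=(\Psi(a)+ta^\circ)/(1+t)$, convexity gives
$$f_S(\Psi(a))\ge(1+t)f_S(a)\qquad(S\in\mathcal T,\ a\in\mathbb R^p). \tag{7}$$
Choose $t$ so small that:

- $\Psi(a^*)$ lies in the relative interior of $F$;
- $f_S(\Psi(a^*))>0$ for $S\in\mathcal S\setminus\mathcal T$;
- $f_S(\Psi(a^*))>\eta$ for $S\in\mathcal S^-\setminus\mathcal T$.

Every $S\in\mathcal S^-\cap\mathcal T$ has $f_S(a^*)=\eta$. So (7) and the last condition imply $f(\Psi(a^*))>\eta$.

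Now take $a_n\in U$ with $a_n\to a^*$, and consider the barycentric coordinates of $\Psi(a_n)$ with respect to $A$. Those corresponding to vertices outside $F$ are $1+t$ times the coordinates of $a_n$, hence nonnegative. The others have positive limits. Thus $\Psi(a_n)\in A$ for large $n$.

Moreover, $f_S(\Psi(a_n))>0$ for large $n$. This follows from (7) if $S\in\mathcal T$, and from continuity otherwise. Therefore $\Psi(a_n)\in U$ for large $n$, and $\Psi(a^*)\in\operatorname{cl}U$. This contradicts the choice of $a^*$ and proves the claim.

Since $\dim F\le p-1$, Helly's theorem provides $S_1,\dots,S_r\in\mathcal T$, with $r\le p$, such that the convex sets $\{a\in F:f_{S_i}(a)\le0\}$ have no common point. At least one of these sets misses $a^*$, and the corresponding $S_i$ belongs to $\mathcal S^-$. Consequently,
$$\sum_i(|S_i|-1)\le p(p-1)-1=N_p,\qquad 0<\min_{a\in F}\max_if_{S_i}(a)\le\eta.$$
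Lemma 3, applied to $F$, gives $\eta\ge\gamma L^{2-\omega_{N_p}}$, where $\gamma=\min_{N\le N_p}\gamma_N$.

Choose $a\in U$ with $f(a)\ge\eta/2$. For each $l$, the set $Z=V_l-a$ satisfies the hypotheses of Lemma 1(ii), with $\eta/2$ in place of $\eta$. Hence (1) holds with
$$M=2L/\eta\le(2/\gamma)L^{\kappa_p},$$
and we may take $C_p=2/\gamma$. □

We now show that the exponent $\kappa_p$ cannot be lowered. The construction starts from a small hole and squares its size, suitably normalized, $N_p$ times. The starting hyperplane has a normal vector in geometric progression, a device also used in [7].

**Theorem 3** Consider the Pareto case. There is $c_p>0$ such that, for every $L\ge1$, there are a lattice polytope $A\subseteq[0,L]^p$ and a union $B$ of at most $p$ lattice simplices in $\mathbb R^p_+$ with the following properties. The set $A$ is strictly minimal in $\{A,B\}$, and every trade-off bound for $(A,B)$ is at least $c_pL^{\kappa_p}$.

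*Proof* For $L<450p$, use Example 2 and a sufficiently small $c_p$. Assume from now on that $L\ge450p$, and let $n=\lfloor L/15\rfloor\ge30p$.

*Step 1: the polytope $A$.* Define
$$v_j=(n+1)e_j-ne_{j+1}\quad(1\le j<p),\qquad \nu_j=n^{p-j}(n+1)^{j-1}\quad(1\le j\le p).$$
The vectors $v_j$ form a basis of $\nu^\perp$. The integers $\nu_j$ have greatest common divisor $1$ and satisfy $n^{p-1}\le\nu_j\le3n^{p-1}$. Put $g=1/\sum_j\nu_j$, so that $0<g\le n^{1-p}$.

Choose $z\in\mathbb Z^p$ with $\nu\cdot z=-1$. Then $z+g\mathbf 1\in\nu^\perp$. After subtracting an integer combination of the $v_j$ from $z$, we may assume that $z+g\mathbf 1=\sum_j\theta_jv_j$ with $0\le\theta_j<1$. Let
$$A=10n\mathbf 1+z+\sum_{j<p}[-2,1]v_j=(10n-g)\mathbf 1+\sum_{j<p}[\theta_j-2,\theta_j+1]v_j.$$
The first expression shows that $A$ is a lattice polytope. The second shows that its coordinates differ from $10n$ by at most $4n+3$. Hence
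$$A\subseteq[5n,15n]^p\subseteq[0,L]^p.$$
Furthermore, $A$ lies in the hyperplane $H=\{y:\nu\cdot(10n\mathbf 1-y)=1\}$.

We check that
$$Q:=\{y\in H:y_j\le10n\text{ for all }j\}\subseteq A. \tag{8}$$
If $y\in Q$, then $0\le10n-y_j\le n^{1-p}$ for all $j$. So the vector $y-(10n-g)\mathbf 1=\sum_jt_jv_j$ has coordinates of absolute value at most $1$. Its $j$th coordinate, for $j<p$, is $(n+1)t_j-nt_{j-1}$, with $t_0=0$. Thus $|t_j|\le|t_{j-1}|+1/(n+1)$, and so $|t_j|\le1$ for all $j$. This proves (8).

*Step 2: holes in $A$.* For a nonnegative $p\times p$ matrix $\tau$ with zero diagonal, define
$$\sigma_i^\tau(y)=1-\frac{y_i}{10n}-\sum_j\tau_{ij}y_j,\qquad \Gamma(\tau)=\max_{y\in A}\min_i\sigma^\tau_i(y),$$
and let $Q(\tau)=\{y\in A:\sigma^\tau_i(y)\ge0\text{ for all }i\}$. Then $Q(\tau)\subseteq Q$, and $\Gamma$ is nonincreasing in each entry of $\tau$.

For $y\in H$, the mean of the numbers $10n-y_i$ with weights $\nu_i$ equals $g$. Since $(10n-g)\mathbf 1\in A$, it follows that
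$$0<\Gamma(0)=g/(10n)\le n^{-p}. \tag{9}$$

Call $\tau$ *small* if all its entries are at most $1/(60pn)$. We claim that, for small $\tau$,
$$\sigma_i^\tau(y)\le24p\,\Gamma(\tau)\quad\text{for all }y\in Q(\tau)\text{ and all }i. \tag{10}$$

Let $T=\sigma^\tau_i(y)$. The claim is clear if $T=0$, so suppose $T>0$. Put
$$\beta=\frac{5nT}{6p},\qquad \alpha=\frac\beta{\nu_i}\sum_{j\ne i}\nu_j\le3p\beta=\frac{5nT}2.$$
Obtain $y'$ from $y$ by adding $\alpha$ to the $i$th coordinate and subtracting $\beta$ from all the others. Then $y'\in H$. Since $y_i\le10n(1-T)$, we have $y'\in Q$, and so $y'\in A$ by (8). Moreover,
$$\sigma_i^\tau(y')\ge T-\frac{\alpha}{10n}\ge\frac{3T}4,$$
and, for $j\ne i$,
$$\sigma_j^\tau(y')\ge\frac\beta{10n}-\tau_{ji}\alpha\ge\frac\beta{20n}=\frac T{24p}.$$
Hence $\Gamma(\tau)\ge T/(24p)$, which is (10).

*Step 3: shrinking the hole.* Suppose that $\tau$ is small, $\Gamma(\tau)>0$, and $\tau_{ij}=0$ for some $i\ne j$. Let $G(t)$ be the value of $\Gamma$ when this entry is replaced by $t\ge0$. The function $G$ is Lipschitz with constant $15n$ and tends to $-\infty$. Let $t^*>0$ be its smallest zero.

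A maximizer $y$ in the definition of $G(t^*)$ belongs to $Q(\tau)$ and satisfies $\sigma_i^\tau(y)\ge t^*y_j\ge5nt^*$. By (10),
$$t^*\le5p\,\Gamma(\tau)/n.$$
Take $k=\lfloor1/t^*\rfloor+1$, so that $0<t^*-1/k\le(t^*)^2$. Let $\tau'$ be the matrix obtained from $\tau$ by putting $1/k$ in position $(i,j)$. Then
$$0<\Gamma(\tau')\le15n(t^*)^2\le\frac{375p^2}{n}\,\Gamma(\tau)^2. \tag{11}$$
The matrix $\tau'$ is small, since (9) gives $1/k<5p\,n^{-p-1}\le1/(60pn)$.

Start from $\tau=0$ and apply this operation once at each off-diagonal position other than $(1,p)$. There are $N_p$ such positions. By (11), each operation replaces the quantity $375p^2\Gamma(\tau)/n$ by a positive number not exceeding its square. In view of (9), the final matrix $\tau$ satisfies
$$0<\Gamma(\tau)\le\frac n{375p^2}\big(375p^2n^{-p-1}\big)^{2^{N_p}}=D_p\,n^{-\kappa_p}, \tag{12}$$
where $D_p$ depends only on $p$.

*Step 4: the competitor $B$.* Every nonzero entry of $\tau$ is the reciprocal of a positive integer. Hence
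$$B_i=\operatorname{conv}\big(\{10ne_i\}\cup\{e_j/\tau_{ij}:\tau_{ij}>0\}\big)$$
is a lattice simplex in $\mathbb R^p_+$, and $B_i+K=\{y\in\mathbb R^p_+:\sigma_i^\tau(y)\le0\}$. Put $B=\bigcup_{i=1}^pB_i$. Then
$$A\setminus(B+K)=\{a\in A:\sigma^\tau_i(a)>0\text{ for all }i\}.$$
This set is nonempty by (12), so $A$ is strictly minimal in $\{A,B\}$.

Let $a$ be any of its points, and put $T=\sigma_1^\tau(a)$. By (9) and (10), $0<T\le24p\,\Gamma(\tau)<1/2$. Since $\tau_{1p}=0$, the point
$$b=\frac1{1-T}(a_1,\dots,a_{p-1},0)$$
belongs to $B_1$. It satisfies
$$a_p-b_p\ge5n,\qquad 0<h(b-a)\le30nT\le720pn\,\Gamma(\tau). \tag{13}$$
Thus every trade-off bound for $(A,B)$ is at least $1/(144p\,\Gamma(\tau))$. The conclusion follows from (12) and $n\ge L/30$. □

Theorems 2 and 3 give the last row of Table 1. Together with [12, Theorems 3 and 6], Theorem 2 also gives the following extension of [12, Proposition 5] for integral sets.

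**Corollary 1** In every family of integral sets, minimality, G-P minimality and H2-P minimality coincide. So do strict minimality, G-PS minimality and H-PS minimality.

**Remark 2** The competitors in Theorem 3 have very large coordinates, and this is unavoidable. If all the sets have height at most $L$, every entry of the constraint matrix in Lemma 3 has absolute value at most $L$. The proof of Theorem 2 then gives a constant $O(L^{p^2-1})$ for fixed $p$. The exponent $\kappa_p$ is thus the exact cost of making no assumption on the size of the competitors.

## 5 Scalarization with a parameter fixed in advance

For $\rho>0$, $a\in\mathbb R^p$ and a compact set $B$, let
$$\varphi_\rho(a,B)=\min_{b\in B}\Big(h(b-a)+\rho\sum_{l=1}^mP_l(b-a)\Big).$$
Theorem 7 of [12] states that $\hat A$ is H-PS minimal in $\mathcal A$ if and only if the following condition holds for some $\rho>0$:
$$\text{for every }B\in\mathcal A\setminus\{\hat A\}\text{ there is }a\in\hat A\setminus B\text{ with }\varphi_\rho(a,B)\ge0. \tag{14}$$
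For integral sets, we can prescribe $\rho$ without looking at the competitors.

**Theorem 4** Let $\hat A$ be a strictly minimal member, of height at most $L$, of a family $\mathcal A$ of integral sets.

(i) Condition (14) holds whenever $0<\rho\le1/(mC_pL^{\kappa_p})$. In the Pareto case, for every $L\ge450p$, there are such $\hat A$ and $\mathcal A$ for which it fails for all $\rho\ge C_p'L^{-\kappa_p}$, where $C'_p$ depends only on $p$.

(ii) In the Pareto case, suppose that all the members of $\mathcal A$ are polytopes with integral vertices. Then (14) holds for every $\rho>0$ with
$$\rho\,(u_p/L-p)\le1.$$
For every other $\rho>0$, it fails for the family of Example 2.

*Proof* (i) Let $B\in\mathcal A\setminus\{\hat A\}$. Theorem 2 gives $a\in\hat A\setminus(B+K)$ satisfying (1) with $M=C_pL^{\kappa_p}$. For all $b\in B$,
$$\sum_lP_l(a-b)\le mM\,h(b-a).$$
Hence $\varphi_\rho(a,B)\ge0$ when $\rho mM\le1$.

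For the second assertion, take the sets $A$ and $B$ of Theorem 3, and let $a\in A\setminus B$. If $a\in B+K$, there is $b\in B$ with $b-a\in-K\setminus\{0\}$, and so $\varphi_\rho(a,B)<0$ for all $\rho>0$.

Otherwise take $b$ as in (13). Since $\Gamma(\tau)\le n^{-2}\le1/(900p^2)$, we have $h(b-a)\le n/p$. Therefore $\sum_l(a_l-b_l)\ge4n$, and
$$\varphi_\rho(a,B)\le720pn\,\Gamma(\tau)-4n\rho.$$
This is negative for $\rho>180p\,\Gamma(\tau)$. It remains to apply (12).

(ii) Put $R=u_p/L-p=M_{p-1}+1-p$. Since $M_{d+1}+1\ge2(M_d+1)$ and $M_1\ge1$, we have
$$R\ge0,\qquad (p-d)(M_d+1)-p\le R\quad(1\le d\le p-1). \tag{15}$$

Let $B\in\mathcal A\setminus\{\hat A\}$, and choose a vertex $a$ of $\hat A$ outside $B+K$. Let $W$ be the matrix whose columns are the vertices of $B-a$. Consider the linear program
$$\text{maximize }-\mathbf 1\cdot W\lambda\quad\text{subject to }\lambda\ge0,\ W\lambda\le\mathbf 1.$$
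Its feasible set is bounded, because $B-a$ does not meet $-K$. We show that its value is at most $R$.

Take an optimal vertex $\lambda$ with exactly $d$ positive coordinates. At least $d$ of the inequalities $W\lambda\le\mathbf 1$ are then equalities. If $d=0$, the value is $0$. The case $d\ge p$ would give the value $-p$, which is not optimal.

So let $1\le d\le p-1$, and put $\Lambda=\sum_k\lambda_k$. Since $h(W\lambda/\Lambda)=1/\Lambda$, Lemma 2 gives $L\Lambda\le M_d$. Thus $d$ coordinates of $W\lambda$ equal $1$, and the remaining ones are at least $-M_d$. The value is at most $(p-d)M_d-d$, which is at most $R$ by (15).

For every $b\in B$, the vector $(b-a)/h(b-a)$ has the form $W\lambda$ with $\lambda$ feasible. Consequently,
$$\sum_l(a_l-b_l)\le R\,h(b-a),$$
and $\varphi_\rho(a,B)\ge0$ when $\rho R\le1$.

Finally, the points $a$ and $b$ of Example 2 satisfy
$$\sum_l(a_l-b_l)=L-(p-1)\frac{L}{M_{p-1}}=R\,h(b-a).$$
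Hence (14) fails for that family when $\rho R>1$. □

**Remark 3** Consider the Pareto case and families of lattice polytopes in $\mathbb R^p_+$. For strictly minimal members contained in the unit cube, the largest parameters valid for all such families are $1/3$, $1/38$ and $1/1801$ for $p=3,4,5$.

## 6 Conclusions

We have shown that the implication from minimality to proper minimality, proved in [12] for finite families of compact sets, holds for arbitrary families of integral sets. The Geoffrion constant depends only on the dimension and on the height of the minimal set. For the Pareto order, we have obtained its best value for polytopes and its exact order in $L$ for finite unions of polytopes. The same examples determine how small the parameter of the nonlinear scalarization must be.

We have not determined the best factors $c_p$ and $C_p$ in the nonconvex case. Our lower bounds concern the Pareto order, and smaller constants may be valid for particular polyhedral cones. It would also be of interest to find the optimal bounds when the height of the competitors is limited by a second parameter.
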